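# Stein's Paradox in Output Space: When Can Task Similarities Be Estimated Pair by Pair?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Output space regularization ties tasks together by penalizing differences between their outputs, and it needs one similarity for each pair of tied outputs. We ask whether each similarity can be computed from its own pair, using the training data, so that the joint fit always improves on single-task learning. For Gaussian linear tasks and any pattern of ties, we show that this is possible if and only if the output space has dimension $d\ge3$. A weighted inverse squared distance with a small offset works whenever an eigenvalue determined by the weights is at most $2(d-2)$. The offset can be dropped for $d\ge5$, and we give versions with estimated noise variance. For multi-task averaging the threshold is exact on every forest and on several other families of graphs. Gaussian kernel similarities, by contrast, lose to single-task learning for some true parameters in every dimension.

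**Keywords:** multi-task learning, output space regularization, multi-task averaging, Stein estimation, graph Laplacian

## 1. Introduction

A multi-task method is only as good as its information about which tasks are alike. In the output space regularization (OSR) of Feldman et al. (2011), that information is a list of similarities between pairs of outputs. The similarities can be

(a) supplied by an expert,

(b) fixed up to one scale factor that is estimated from all the tasks, or

(c) estimated separately, each from the pair of outputs it connects.

Feldman et al. point toward (c). For two scalar means with common variance $\sigma^2$ and difference $\Delta$, they show that the best similarity is $\sigma^2/\Delta^2$, and they suggest substituting estimates into this formula. In one application they use a Gaussian kernel on the sample averages.

Option (c) looks dangerous. With $T$ tasks it may estimate $T(T-1)/2$ similarities from only $T$ averages, and their errors interact through a matrix inverse applied to those same averages. Can such a procedure nevertheless beat single-task learning *whatever the true tasks are*?

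We show that the answer depends only on the dimension of the output space. It is yes for $d\ge3$ and no for $d\le2$, regardless of the number of tasks, their input spaces, or which outputs are tied. In particular, adding tasks does not rescue scalar outputs, although three scalar tasks suffice for the classical Stein effect.

We define the estimators in Section 2 and review related work in Section 3. Section 4 gives the analysis and Section 5 gives three applications. Proofs are in the appendices.

## 2. Pairwise Output Space Regularization

### 2.1 OSR Objective

Task $t$ has $N_t$ fixed inputs $x_{ti}$ that span its own input space $\mathbb R^{P_t}$, and outputs
$$y_{ti}=\beta_t^\top x_{ti}+\varepsilon_{ti}\in\mathbb R^d,\qquad \varepsilon_{ti}\ \text{IID}\ \mathcal N(0,\sigma^2I_d).$$
We take $\sigma^2$ as known except in Section 4.3. Stack the $\beta_t$ into $\beta\in\mathbb R^{P\times d}$, where $P=\sum_tP_t$.

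A *tie* $e$ compares the output of one task at some input with the output of another task, or the same task, at some input. The difference has the form $\beta^\top b_e$, and we assume $b_e\neq0$. Given a finite nonempty set of ties with similarities $A_e\ge0$, the OSR estimate is
$$\beta^*=\arg\min_{\hat\beta}\ \sum_{t,i}\|y_{ti}-\hat\beta_t^\top x_{ti}\|^2+\sum_eA_e\|\hat\beta^\top b_e\|^2. \tag{1}$$
*Multi-task averaging* (MTA) is the case $x_{ti}=1$, in which the ties are the edges of a graph on the tasks.

The risk is
$$\mathcal R=\sigma^{-2}\,\mathrm E\sum_{t,i}\|(\beta_t^*-\beta_t)^\top x_{ti}\|^2 .$$
For MTA with equal sample sizes it is proportional to the summed mean squared error. Single-task least squares $\bar\beta$ has constant risk $Pd$. We call an estimator *safe* (that is, minimax) if $\mathcal R\le Pd$ for every $\beta$. We say it *dominates* if $\mathcal R<Pd$ for every $\beta$.

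### 2.2 Pairwise Similarity Rules

Let $G$ be block diagonal with blocks $\sum_ix_{ti}x_{ti}^\top$. The observed difference $\bar\Delta_e=\bar\beta^\top b_e$ has covariance $\sigma^2h_eI_d$, where $h_e=b_e^\top G^{-1}b_e$.

A *pairwise rule* makes each $A_e$ a finite, non-negative, measurable function of $\bar\Delta_e$ alone. Different ties may use different functions. Our main example is the *plug-in rule*
$$A_e=\frac{c_e\,\sigma^2}{\|\bar\Delta_e\|^2+\tau\sigma^2h_e}. \tag{2}$$
The fixed weights $c_e>0$ can carry side information, and $\tau\ge0$ is an offset. The choice $c_e=1$, $\tau=0$ is the two-task formula with $\Delta$ estimated.

### 2.3 Closed-form Solution

Let $Y=G^{1/2}\bar\beta/\sigma$, $\Theta=G^{1/2}\beta/\sigma$ and $Z=G^{1/2}\beta^*/\sigma$. Then $Y-\Theta$ has independent standard normal entries, and $\mathcal R=\mathrm E\|Z-\Theta\|^2$. Norms and inner products of matrices are Frobenius.

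Define the unit vectors $u_e=G^{-1/2}b_e/\sqrt{h_e}$, and let $a_e=A_eh_e$. Then (1) is solved by
$$Z=WY,\qquad W=(I+L)^{-1},\qquad L=\sum_ea_eu_eu_e^\top . \tag{3}$$

**Table 1: Key Notation**

| Symbol | Meaning |
|---|---|
| $Q_e=Q^\top u_e\in\mathbb R^d$ | difference across tie $e$, for any $P\times d$ matrix $Q$ |
| $q_e=\tau+\lVert Y_e\rVert^2$ | rule (2) is $a_e=c_e/q_e$ |
| $M=\sum_ec_eu_eu_e^\top$ | weight matrix, which does not depend on the outputs |
| $\lambda$ | largest eigenvalue of $M$ |
| $K=I-W$, $R=KY$ | $R$ is the correction to least squares |
| $w_e=u_e^\top Wu_e\in(0,1]$ | diagonal of $W$ along tie $e$ |

## 3. Related Work

Feldman et al. (2014) use the plug-in similarity for two tasks. For more tasks, their constant and minimax MTA estimators use one common similarity, which is option (b).

The closest dominance results we know concern generalized ridge regression with vector responses. Nagai et al. (2012) study plug-in ridge parameters. Mori and Suzuki (2016) prove dominance in response dimension at least three, allowing an unknown noise covariance. Their penalties are diagonal in an eigenbasis of the design. In our notation the $u_e$ are then orthogonal, and the problem splits into separate Stein problems. We allow arbitrarily many overlapping and linearly dependent ties.

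George (1986) obtains minimax estimators with several shrinkage targets by adaptively mixing single-target estimators. The inverse in (3) is not given by such a mixture.

Marienwald et al. (2021) and Blanchard et al. (2024) design convex combinations of sample averages that approach oracle risks in high dimension. Jing et al. (2026) prove finite-sample dominance for two data sets, and asymptotic oracle properties for a sequential multi-source method. Barnhard (2026) uses unbiased risk estimates to select and average smoothers, including ones with outcome-dependent similarities. Our guarantee is of a different kind. It concerns the minimizer of (1) itself, for any number of tasks, with no remainder term or sample splitting.

We use the identity of Stein (1981). Our decoupling argument is modeled on the variational proof of the series-parallel inequality of Anderson and Duffin (1969). Testing minimaxity at distant parameters is a standard device (Berger, 1976).

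## 4. Analysis of Pairwise OSR

### 4.1 The Two-Task Case

With a single tie of weight $c$, we have $\lambda=c$, and rule (2) multiplies $Y_e$ by
$$1-\frac{c}{c+\tau+\|Y_e\|^2}.$$
This is an estimator of the form introduced by Stein (1956). It is safe for $c\le2(d-2)$ (Baranchik, 1970).

A single tie always shrinks its own difference. With several ties this fails, because two nearly equal outputs can be pulled apart by their other neighbors. This happens where their estimated similarity is most sensitive to noise.

### 4.2 The General Case

The following lemma separates the ties. Each term in its bound depends on the other ties only through the number $w_e\in(0,1]$.

**Lemma:** *Let $d\ge3$ and use rule (2). Then $U=\|R\|^2-2\operatorname{div}R$ is a bounded function of $Y$, and $\mathcal R-Pd=\mathrm E\,U$. For any $\kappa\ge\lambda$, with $\alpha_e=\kappa/q_e$, almost everywhere*
$$U\le\sum_e\frac{c_e}{\kappa}\left[\frac{\alpha_e^2\|Y_e\|^2}{1+2\alpha_e}\Big(1-\frac{2w_e}{q_e}\Big)^2-2(d-2)\big((1-w_e)^2+\alpha_ew_e^2\big)\right]. \tag{4}$$

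**Proof:** See Appendix A.

Our main theorem says that the two-task constant holds for every pattern of ties.

**Theorem 1:** *Let $d\ge3$, and use rule (2) with $\lambda\le2(d-2)$.*

*(a) If $\tau\ge\frac1{4(d-2)}$, then OSR dominates. More precisely, with $\kappa=\max(\lambda,2)$,*
$$\mathcal R\le Pd-\sum_ec_e\,g\big(\tau+d+\|\Theta_e\|^2\big),\qquad g(q)=\frac{2(d-2)}{q+\kappa}-\frac{\kappa}{q+2\kappa}>0. \tag{5}$$

*(b) If $d\ge5$, then OSR dominates for every $\tau\ge0$.*

**Proof:** See Appendix B.

Every tie contributes a gain to (5), even one that joins unrelated tasks. The only cost of a poor tie in this bound is its effect on $\lambda$.

### 4.3 Estimating the Noise Variance

Suppose $n=d(\sum_tN_t-P)>0$. Let $\hat\sigma^2$ be the least squares residual sum of squares divided by $n+2$.

**Theorem 2:** *Let $\lambda\le2(d-2)$, and replace $\sigma^2$ by $\hat\sigma^2$ in (2). Then OSR dominates, for every $\sigma>0$, if (a) $d\ge3$ and $\tau\ge4$, or (b) $d\ge6$ and $\tau=0$.*

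**Proof:** See Appendix C.

Part (b) justifies, for vector outputs, the suggestion of Feldman et al. to estimate both $\sigma$ and $\Delta$ in the two-task formula.

### 4.4 The Threshold Is Sharp

**Theorem 3:** *Let $d\ge3$ and $\tau\ge0$, and suppose rule (2) is safe. Then $\operatorname{tr}M^2\le2d\operatorname{tr}M$. Moreover, $\lambda\le2(d-2)$ in each of the following cases:*

*(i) the $b_e$ are linearly independent, which includes MTA on any forest with any weights and sample sizes;*

*(ii) MTA with equal sample sizes on a bipartite graph whose weighted degrees are all equal;*

*(iii) MTA with equal sample sizes and equal weights on the complete graph, with $T\le d+1$.*

**Proof:** See Appendix D.

### 4.5 Rules That Cannot Be Safe

Write a general pairwise rule as $a_e=\phi_e(Y_e)$. Call it *trivial* if every $\phi_e$ vanishes almost everywhere.

**Theorem 4:** *A safe pairwise rule is trivial if either (a) $d\le2$, or (b) $\int_{\mathbb R^d}\|\xi\|\phi_e(\xi)\,d\xi<\infty$ for every $e$.*

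**Proof:** See Appendix E.

Part (b) covers Gaussian kernels and hard distance cutoffs, at every bandwidth and every positive regularization strength. Such rules may help on a given data set, but each has parameters at which it hurts.

Scaling the weights makes $\lambda$ as small as we like, so Theorems 1 and 4 answer our question.

**Corollary:** *For any tasks and any nonempty set of ties, a dominating pairwise rule exists if and only if $d\ge3$.*

## 5. Applications

Throughout this section, $d$ and $\tau$ are as in Theorem 1.

### 5.1 MTA Without Side Information

Take equal sample sizes and tie all pairs with weight $c$. Then $M$ is $cT/2$ times a projection. Hence, for every $T$,
$$\text{MTA dominates if } c\le\frac{4(d-2)}T,\qquad\text{and is unsafe if } c>\frac{4d}T .$$
The first bound is exact for $T\le d+1$. In particular, the unscaled formula $c=1$ dominates for up to $4(d-2)$ tasks and is unsafe for more than $4d$. The similarities are non-negative, so the estimates are convex combinations of the sample averages by the theorem of Feldman et al. (2011).

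For an example of the gain, suppose the tasks form $k$ unknown groups of equal size, with a common mean in each group. Take $d\ge4$, $c=2(d-2)/T$ and $\tau=1/4$. By (5), the ties within groups alone save at least $(d-2)(T/k-1)\,g(d+1/4)$. As $d,T\to\infty$ with $k$ fixed, this is a fraction $2/(3k)$ of the single-task risk, however far apart the groups are. The gain from James–Stein shrinkage toward the grand mean vanishes as the groups separate.

### 5.2 Tasks With Different Input Spaces

Each $u_e$ is a unit vector supported on the blocks of the tasks that $e$ involves. So $(u_e^\top v)^2\le\sum_{t\in e}\|v_t\|^2$, where $v_t$ is the $t$th block of $v$, and therefore
$$\lambda\le\max_t\sum_{e\ni t}c_e. \tag{6}$$
Each task may thus spend a total weight of $2(d-2)$ on ties of its choice, and OSR will dominate. No relation between the input spaces is needed.

### 5.3 Color Smoothing

Treat each pixel of a noisy RGB image as a task with one sample, tied to its four neighbors by
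$$A_e=\frac{s}{1+\|\bar\Delta_e\|^2/\ell^2}.$$
Then MTA is one semi-implicit step of the diffusion of Perona and Malik (1990), with step size $s$ and a diffusivity shared by the channels. This is rule (2) with $d=3$, $c_e=s\ell^2/\sigma^2$ and $\tau=\ell^2/(2\sigma^2)$.

By (6) and Theorem 1, the step lowers the mean squared error for every true image if
$$s\ell^2\le\sigma^2/2\le\ell^2 .$$
On a periodic grid with even sides, the first inequality is also necessary, by Theorem 3(ii). For grayscale images no positive $s$ and $\ell$ give this guarantee, by Theorem 4.

## 6. Conclusions and Open Questions

Similarities can be estimated pair by pair, with a guaranteed improvement, exactly when the output space has at least three dimensions. One eigenvalue certifies the improvement, and the rule must keep some attraction between distant outputs.

Several refinements remain open. We have not determined whether the offset can be dropped for $d=3,4$, or for $d=5$ with estimated variance. Outside the cases in Theorem 3, we do not know the exact set of safe weights. Is the necessary condition (13) of Appendix D also sufficient? Finally, our results concern total risk under isotropic Gaussian noise. They do not promise a gain for each task separately.

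## Appendix A: Proof of Lemma

**The divergence.** The map $Y\mapsto R$ is smooth off the subspaces $\{Y_e=0\}$. Since $dK=W(dL)W$, its derivative in the direction $H$ is
$$KH-2\sum_e\frac{a_e}{q_e}\langle Y_e,H_e\rangle\,Wu_eZ_e^\top . \tag{7}$$
Taking the trace of this linear map, and using $K=WL$,
$$\operatorname{div}R=d\operatorname{tr}K-2\sum_ea_ew_e\frac{\langle Y_e,Z_e\rangle}{q_e},\qquad \operatorname{tr}K=\sum_ea_ew_e. \tag{8}$$

**Regularity.** Let $C=\sum_ec_e$, so that $\operatorname{tr}Y^\top LY\le C$. From $K^2\preceq L$ and $WLW\preceq L$ we get $\|R\|^2\le C$ and $a_e\|Z_e\|^2\le C$. From $W^2\preceq W\preceq(I+a_eu_eu_e^\top)^{-1}$ we get $a_e\|Wu_e\|^2\le a_ew_e\le1$.

It follows that $|\langle Y_e,Z_e\rangle|/q_e\le\sqrt{C/c_e}$, so $U$ is bounded. Also, the $e$th term of (7) has norm at most $2\sqrt C\,\|H\|/\|Y_e\|$, which is integrable under every Gaussian law of $Y$ considered here. Almost every line parallel to a coordinate axis misses the exceptional subspaces, which have codimension $d\ge3$. Integration by parts along these lines gives Stein's identity $\mathrm E\langle R,Y-\Theta\rangle=\mathrm E\operatorname{div}R$. Hence $\mathcal R-Pd=\mathrm E\,U$.

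**Decoupling.** Substitute $Z_e=Y_e-R_e$ in (8) and use $\|Y_e\|^2\le q_e$:
$$U\le\|R\|^2-4\sum_e\frac{a_ew_e}{q_e}\langle Y_e,R_e\rangle-2(d-2)\operatorname{tr}K. \tag{9}$$
Let $p_e=c_e/\kappa$. Then $a_e=p_e\alpha_e$ and $\sum_ep_eu_eu_e^\top\preceq I$.

The equation $R=L(Y-R)$ gives $\|R\|^2=\sum_ea_e(\langle Y_e,R_e\rangle-\|R_e\|^2)$. Double this identity and subtract the inequality $\|R\|^2\ge\sum_ep_e\|R_e\|^2$. This bounds the first two terms of (9) by
$$\sum_ep_e\Big[2\alpha_e\Big(1-\frac{2w_e}{q_e}\Big)\langle Y_e,R_e\rangle-(1+2\alpha_e)\|R_e\|^2\Big].$$
Maximizing each bracket over $R_e\in\mathbb R^d$ gives the first term of (4).

For the last term of (9), use $K=K^2+WLW$:
$$\operatorname{tr}K\ge\sum_ep_e\big(\|Ku_e\|^2+\alpha_e\|Wu_e\|^2\big)\ge\sum_ep_e\big((1-w_e)^2+\alpha_ew_e^2\big).$$
This proves (4). ∎

## Appendix B: Proof of Theorem 1

Take any $\kappa$ with $\max(\lambda,2)\le\kappa\le2(d-2)$, and define $g$ as in (5). Consider one bracket of (4), and write $q,\alpha,w$ for $q_e,\alpha_e,w_e$. First,
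$$\|Y_e\|^2\Big(1-\frac{2w}q\Big)^2\le q+\frac{4\|Y_e\|^2}{q^2}\,w(w-q)_+ . \tag{10}$$
Second, $\kappa\ge2$ gives $\frac1{1+\alpha}\le\frac q2$, and so $(w-\frac1{1+\alpha})^2\ge w(w-q)_+$. Therefore
$$(1-w)^2+\alpha w^2=\frac\alpha{1+\alpha}+(1+\alpha)\Big(w-\frac1{1+\alpha}\Big)^2\ge\frac\alpha{1+\alpha}+\alpha\,w(w-q)_+ .$$
Insert both bounds in (4). On the last term of (10), use $\alpha^2/(1+2\alpha)\le\alpha/2$. Since $\alpha=\kappa/q$ and $w\le1$, we obtain
$$U\le\sum_ec_e\left[-g(q_e)+\frac{2(1-q_e)_+}{q_e}\Big(\frac{\|Y_e\|^2}{q_e^2}-(d-2)\Big)_+\right]. \tag{11}$$

**Part (a).** We have $\|Y_e\|^2/q_e^2\le1/(4\tau)\le d-2$, so the second term in (11) vanishes. The function
$$g(q)=\frac{2(d-2)-\kappa}{q+\kappa}+\frac{\kappa^2}{(q+\kappa)(q+2\kappa)}$$
is positive and convex, and $\mathrm E\,q_e=\tau+d+\|\Theta_e\|^2$. Jensen's inequality gives (5).

**Part (b).** Take $\kappa=2(d-2)$. Since $\|Y_e\|^2\le q_e$, (11) gives
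$$U\le\sum_ec_e(\eta_d-g)(q_e),\qquad \eta_d(q)=\frac{2(1-q)_+\,(1-(d-2)q)_+}{q^2}. \tag{12}$$

We first show that $\mathrm E(\eta_d-g)(\chi^2_d)<0$. The function $\eta_d(q)$ is nonincreasing in both $d$ and $q$, and $\chi_d^2$ increases stochastically with $d$. The density of $\chi^2_5$ is at most $q^{3/2}/(3\sqrt{2\pi})$. So for $d\ge5$,
$$\mathrm E\,\eta_d(\chi_d^2)\le\frac1{3\sqrt{2\pi}}\int_0^{1/3}\frac{(1-q)(2-6q)}{\sqrt q}\,dq=\frac{112}{135\sqrt{6\pi}}<0.192 .$$
On the other hand, Jensen's inequality and $d/\kappa\le5/6$ give
$$\mathrm E\,g(\chi^2_d)\ge\frac1{(1+d/\kappa)(2+d/\kappa)}\ge\frac{36}{187}>0.192 .$$

Now we pass from $\chi^2_d$ to $q_e$. The ratio
$$\frac{\eta_d(q)}{g(q)}=\frac2{\kappa^2}(1-q)_+(1-(d-2)q)_+\Big(1+\frac\kappa q\Big)\Big(1+\frac{2\kappa}q\Big)$$
decreases strictly from $\infty$ until it reaches $0$. So $\eta_d-g$ changes sign once, from positive to negative, at some $q_0$.

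The law of $q_e$ is a Poisson mixture of the laws of $\tau+\chi^2_{d+2j}$. Its density $\rho$ relative to the law of $\chi_d^2$ is therefore a non-negative combination of the functions $(q-\tau)_+^j(1-\tau/q)_+^{d/2-1}$, and is nondecreasing. Hence
$$\mathrm E(\eta_d-g)(q_e)\le\rho(q_0)\,\mathrm E(\eta_d-g)(\chi_d^2).$$
The right side is negative if $\rho(q_0)>0$. If $\rho(q_0)=0$, then $q_e>q_0$ almost surely, and the left side is negative directly. ∎

## Appendix C: Proof of Theorem 2

Let $\kappa=2(d-2)$ and $V=\hat\sigma^2/\sigma^2\sim\chi_n^2/(n+2)$. Then $V$ is independent of $Y$, and $n\ge d$. Given $V$, the estimator is rule (2) with weights $Vc_e$ and offset $V\tau$.

We use the following fact. If $f\ge0$ and $f(v)/v$ is nonincreasing, then $\mathrm E[Vf(V)]\le\mathrm Ef(V)$. Indeed, $(V-1)f(V)\le f(1)V(V-1)$, and $\mathrm EV^2=\mathrm EV$.

**Part (a).** Apply the lemma given $V$, with $V\kappa$ in place of $\kappa$. The factors $c_e/\kappa$ are unchanged, while now $q=V\tau+\|Y_e\|^2$ and $\alpha=V\kappa/q\le\kappa/\tau$. The right side of (10) is at most $q+1/(V\tau)$. Put
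$$f=\frac\alpha{1+2\alpha},\qquad \psi=\frac{\alpha}{1+\alpha}-f=\frac{\alpha^2}{(1+\alpha)(1+2\alpha)} .$$
Since $(1-w)^2+\alpha w^2\ge\alpha/(1+\alpha)$, the bracket in (4) is at most
$$\kappa(V-1)f-\kappa\psi+\frac{1+\kappa/\tau}{\tau}\cdot\frac\psi V .$$

Fix $Y$ and average over $V$. The first term has nonpositive mean, because $f/V=\kappa/(\|Y_e\|^2+(\tau+2\kappa)V)$ decreases in $V$. Since $\psi$ is nondecreasing in $V$, Chebyshev's association inequality gives
$$\mathrm E[\psi/V]\le\mathrm E[1/V]\,\mathrm E\psi=\tfrac{n+2}{n-2}\,\mathrm E\psi\le5\,\mathrm E\psi .$$
For $\tau\ge4$ and $\kappa\ge2$ we have $5(1+\kappa/\tau)/\tau\le15\kappa/16$. So each bracket has negative mean.

**Part (b).** Here $L=VL_1$, where $L_1$ depends only on $Y$. Diagonalizing $L_1$ shows that $\|R\|^2/V^2=\|L_1(I+VL_1)^{-1}Y\|^2$ is nonincreasing in $V$. The fact above, with $f=\|R\|^2/V$, gives
$$\mathcal R-Pd\le\mathrm E\big[\|R\|^2/V-2\operatorname{div}R\big].$$
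The expression in brackets is the known-variance function $U$ evaluated at $Y/\sqrt V$. By (12), it suffices to show that $\mathrm E(\eta_d-g)(\|Y_e\|^2/V)<0$.

The density of $\|Y_e\|^2/V$ relative to the law of $\chi^2_d/V$ is a non-negative combination of the nondecreasing functions $(q/(q+n+2))^j$. By the sign-change argument of Appendix B, we need only treat $\chi_d^2/V$.

Let $m=\mathrm EV^3/\mathrm EV^2=(n+4)/(n+2)\le5/4$. Given $V$, the density of $\chi^2_6/V$ is at most $V^3q^2/16$. By monotonicity in $d$,
$$\mathrm E\,\eta_d(\chi_d^2/V)\le\frac{\mathrm EV^3}{16}\int_0^{1/4}2(1-4q)\,dq\le\frac5{256}\,\mathrm EV^2 .$$
Next, note that $d/\kappa\le3/4$. Apply Jensen's inequality first to $\chi^2_d$, and then to the law of $V$ reweighted by $V^2$:
$$\mathrm E\,g(\chi_d^2/V)\ge\mathrm E\frac{V^2}{(V+\frac34)(2V+\frac34)}\ge\frac{\mathrm EV^2}{(m+\frac34)(2m+\frac34)}\ge\frac2{13}\,\mathrm EV^2 .$$
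Since $5/256<2/13$, the proof is complete. ∎

## Appendix D: Proof of Theorem 3

Fix $Q\in\mathbb R^{P\times d}$ with every $Q_e\ne0$, and let $F=\sum_ec_eu_eQ_e^\top/\|Q_e\|^2$. Take $\Theta=mQ$ and let $m\to\infty$. Uniformly on the event $\|Y-mQ\|\le\sqrt m$,
$$m^2a_e\to\frac{c_e}{\|Q_e\|^2},\qquad W\to I,\qquad mR=mWLY\to F,\qquad \frac{\langle Y_e,Z_e\rangle}{q_e}\to1 .$$
The complement has probability $o(m^{-2})$, and $U$ is bounded. By (8), $m^2(\mathcal R-Pd)$ tends to $\|F\|^2-2(d-2)\sum_ec_e/\|Q_e\|^2$. Safety therefore requires
$$\|F\|^2\le2(d-2)\sum_e\frac{c_e}{\|Q_e\|^2}\qquad\text{for every such }Q. \tag{13}$$
For the complete graph, these two quantities also appear in the many-particle Hardy inequalities of Hoffmann-Ostenhof et al. (2008).

**The trace bound.** Let $Q$ have independent standard normal entries. Since $\mathrm E[Q^\top Mu_e\mid Q_e]=(u_e^\top Mu_e)Q_e$, we have $\mathrm E\langle F,MQ\rangle=\operatorname{tr}M^2$. Also $\mathrm E\|MQ\|^2=d\operatorname{tr}M^2$, so Cauchy–Schwarz gives $\mathrm E\|F\|^2\ge\operatorname{tr}M^2/d$. The right side of (13) has mean $2\operatorname{tr}M$, because $\mathrm E\|Q_e\|^{-2}=1/(d-2)$.

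**Case (i).** Fix a unit vector $z\in\mathbb R^d$, and take $v\in\mathbb R^P$ with every $u_e^\top v\ne0$. By linear independence there is a $Q$ with $Q_e=z/(u_e^\top v)$ for all $e$. Then (13) reads $v^\top M^2v\le2(d-2)\,v^\top Mv$. By continuity this holds for all $v$, including a top eigenvector.

**Cases (ii) and (iii).** If $MQ=\lambda Q$ and every $\|Q_e\|=1$, then (13) reads $\lambda^2\|Q\|^2\le2(d-2)\lambda\|Q\|^2$. It remains to find such a $Q$. In both cases $M$ is half the graph Laplacian of the weights.

In case (ii), give $Q$ the rows $z^\top/\sqrt2$ on one side and $-z^\top/\sqrt2$ on the other. Its eigenvalue is the common degree, which equals $\lambda$ by (6). In case (iii), take as rows the vertices of a centered regular simplex with side $\sqrt2$. ∎

## Appendix E: Proof of Theorem 4

Merge ties with $u_f=\pm u_e$ by adding the functions $\phi_f(\pm\,\cdot)$. This changes neither the estimator nor the hypotheses, so we may assume that no two $u_e$ are parallel. Since $\|R\|\le\|Y\|$, all the risks below are finite.

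**Step 1: similarities must decay.** Give $\Theta$ independent $\mathcal N(0,m^2-1)$ entries. Then $Y$ has independent $\mathcal N(0,m^2)$ entries, and $\mathrm E[Y-\Theta\mid Y]=Y/m^2$. With $S=\mathrm E\langle R,Y\rangle$, safety gives $\mathrm E\|R\|^2\le2S/m^2$. By Cauchy–Schwarz, $S^2\le m^2Pd\;\mathrm E\|R\|^2$, so $S\le2Pd$.

For any tie $f$, the bound $W\preceq(I+a_fu_fu_f^\top)^{-1}$ gives $\langle R,Y\rangle\ge\frac{a_f}{1+a_f}\|Y_f\|^2$. Thus, for $\zeta\sim\mathcal N(0,I_d)$,
$$\mathrm E\left[\frac{\phi_f(m\zeta)}{1+\phi_f(m\zeta)}\,m^2\|\zeta\|^2\right]\le2Pd .$$
It follows that $m\,\phi_f(m\zeta)\to0$ in probability as $m\to\infty$.

**Step 2: each tie must be safe alone.** Fix a tie $e$ and $\theta\in\mathbb R^d$. Let $\Pi=I-u_eu_e^\top$, and take
$$\Theta=u_e\theta^\top+\sqrt{m^2-1}\;\Pi\,\Gamma,$$
where $\Gamma$ has independent standard normal entries. Then $\xi=Y_e\sim\mathcal N(\theta,I_d)$.

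For $f\neq e$, the vector $Y_f$ is distributed as $(u_e^\top u_f)\xi+m\|\Pi u_f\|\zeta$, with $\zeta$ independent of $\xi$ and $\Pi u_f\ne0$. Dropping the first summand changes this law by $o(1)$ in total variation. By Step 1, $m\,a_f\to0$ in probability.

Let $W'=(I+a_eu_eu_e^\top)^{-1}$. Since $\|Y\|/m$ is bounded in probability, the resolvent identity gives
$$\|(W-W')Y\|\le\|Y\|\sum_{f\ne e}a_f\to0\quad\text{in probability}.$$
The law of $W'Y-\Theta$ does not depend on $m$. Its mean squared norm is
$$(P-1)d+\mathrm E\|\xi-r(\xi)-\theta\|^2,\qquad r(\xi)=\frac{\phi_e(\xi)}{1+\phi_e(\xi)}\,\xi .$$
Fatou's lemma and safety now give
$$\mathrm E\|\xi-r(\xi)-\theta\|^2\le d\qquad\text{for every }\theta. \tag{14}$$

**Step 3: conclusion.** For (a), suppose $r$ is not almost everywhere zero. By (14) and strict convexity, $\xi-r(\xi)/2$ has risk below $d$ for every $\theta$. This contradicts the admissibility of $\xi$ for $\theta$ under squared error in dimensions one and two (Blyth, 1951; Stein, 1956).

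For (b), rewrite (14) as $\mathrm E\|r(\xi)\|^2\le2\,\mathrm E\langle r(\xi),\xi-\theta\rangle$, and integrate over $\theta\in\mathbb R^d$. The hypothesis makes $r$ integrable, so Fubini's theorem applies and the right side integrates to zero. The left side integrates to $\int\|r\|^2$.

In both cases $r=0$ almost everywhere, and hence so is $\phi_e$. ∎
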